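# Tight Welfare Bounds for Allocating Resources with No-Show Penalties under Present Bias

Claude

*Autonomous unpublished manuscript*

## Abstract

A no-show penalty affects both who reserves a resource and whether she uses it. We determine how much welfare such penalties can secure in the two-period model of Ma, Meir, Parkes and Wu-Yan (2019). Suppose that present bias makes an agent undervalue attendance by at most a known amount $B$, and that she anticipates a fraction $\sigma$ of her bias. Among deterministic dominant-strategy mechanisms and their mixtures, the optimal welfare loss per resource, in the worst case over types and the number of agents, is exactly
$$B\,\frac{e^{\sigma-1}}{1+\sigma}\ \text{ for }\sigma<1,\qquad\text{and}\qquad \frac Be\ \text{ for }\sigma=1 .$$
The loss thus grows with sophistication from $B/e$ toward $B/2$, and drops back only at perfect self-knowledge. One auction, with an exponential fee schedule, is optimal for every $\sigma<1$ and for mixed populations, where the loss is $B/2$. The lower bounds allow unlimited subsidies. If dominance is required only in expectation, random penalties reduce the loss for mixed populations to at most $0.41B$.

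## 1 Introduction

Two members of a studio want the last place in Friday's class. The first knows that she will be tempted to stay home, and knows roughly what penalty would stop her. She also knows that she may be kept at work and pay that penalty through no fault of her own, so she bids cautiously. The second would gain less from the class, but is confident that a modest penalty will get him there. He wins the place. On Friday the penalty turns out to be slightly too small, and the place stays empty.

Ma, Meir, Parkes and Wu-Yan [1] introduced a model of such reservations, with uncertain future values and present bias. Their *two-bid penalty-bidding mechanism* (2BPB) ranks agents by the largest penalty they will accept and lets each winner raise her own penalty. They prove that it has a dominant strategy equilibrium, with voluntary participation and no deficit. Their objective is social welfare. In simulations 2BPB outperforms the $(m+1)$th price auction for $m$ resources, but they also give an example in which it achieves no welfare at all.

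This leaves open how much better a different mechanism could do. We answer that question in the worst case, with matching upper and lower bounds.

### 1.1 Our results

An agent's *bias* is the amount by which she undervalues attendance when the time comes. We assume that it is at most $B$. Apart from the assumptions of [1], value distributions are arbitrary and may be unbounded. The *loss* of a mechanism is the first-best welfare minus the welfare it achieves. The loss of 2BPB is not bounded by any function of $B$, and the $(m+1)$th price auction can lose $B$ per resource (Example 3).

The table gives the optimal worst-case loss per resource, over all numbers of agents. It concerns deterministic two-period mechanisms with dominant strategies, and mixtures of these. This class includes 2BPB, the $(m+1)$th price auction, and first-come-first-served with a fixed penalty.

| Population | Optimal loss | Upper bound | Lower bound |
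|---|---|---|---|
| All anticipate a fraction $\sigma<1$ of their bias | $Be^{\sigma-1}/(1+\sigma)$ | Theorem 1 | Theorem 3 |
| All fully sophisticated | $B/e$ | Theorem 2 | Theorem 4 |
| Arbitrary mix | $B/2$ | Theorem 1 | Theorem 3 |

The first and third rows are attained by the *exponential menu mechanism*. Agents bid for the right to choose a penalty $z\le B$. A winner pays the highest losing bid plus a fee $Be^{z/B-1}$, and her bill is reduced by $z$ if she attends. The mechanism satisfies voluntary participation and never pays an agent. It needs to know $B$, but nothing about sophistication or value distributions.

The lower bounds in the table assume neither voluntary participation nor budget balance. In the hard instances every mechanism in the class obtains almost no welfare, so no positive fraction of the first best can be guaranteed. For $\sigma<1$ this holds even when all agents have the same publicly known future value, bias and sophistication.

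Finally, we allow the penalty to be drawn at random after the bidding, with dominance in expectation (Theorem 5). The loss $B/e$ is then attainable, and optimal, on the set of agents who underestimate their bias by at most $0.458B$. For an arbitrary mix we obtain $0.41B$, against a lower bound of $B/e\approx0.368B$. We do not close this last gap.

### 1.2 Related Work

The closest work is [1], which builds on the contingent payment mechanisms of Ma, Meir, Parkes and Zou [2]. The optimality theorems of [2] concern agents without present bias. We take the model from [1], along with the idea of letting a winner choose her penalty. We know of no published worst-case welfare guarantee for this model, nor of a lower bound that applies to all of its mechanisms.

Preferences follow Laibson [3], and partial naivete follows O'Donoghue and Rabin [4]. DellaVigna and Malmendier [5] study two-part tariffs as commitment devices. Eliaz and Spiegler [6], Galperti [7], and Gottlieb and Zhang [8] study contracting when naivete or bias is private. Laibson [9] and Carrera et al. [10] show that uncertainty erodes the demand for commitment, an effect that Theorem 4 exploits.

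Heidhues and Kőszegi [11, 12] discovered that greater sophistication can lower welfare, and that arbitrarily little naivete can have a discontinuous effect. They study individual purchases of commitment and competitive credit markets. We show that both effects persist for a worst-case optimal mechanism, with transfers excluded from welfare, and we compute their size. Albers and Kraft [13] give worst-case bounds for unknown bias in a different setting, where a single agent plans on a task graph.

Several of our tools are borrowed. The exponential averaging in Lemma 1 is modeled on the randomized ski-rental strategy of Karlin et al. [14]. Our fee schedule has the same functional form as the minimax-regret pricing of Bergemann and Schlag [15]. The lower bounds use weak monotonicity [16] together with Yao's principle, a combination used by Mu'alem and Schapira [17]. The auction with lotteries is maximal in distributional range, in the sense of Dobzinski and Dughmi [18].

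## 2 Preliminaries

There are $n$ agents and $m$ identical resources, and each agent can use at most one. Resources are assigned in period 0. An agent $i$ who uses one receives a random immediate value $V_i^{(1)}$ in period 1 and a future value $w_i\ge0$ in period 2. She learns $V_i^{(1)}$ in period 1. It may equal $-\infty$, meaning that she cannot attend. Write $V_i=V_i^{(1)}+w_i$ and $x^+=\max\{x,0\}$. As in [1], every type satisfies

- (A1) $\mathbb E[V_i^+]>0$,
- (A2) $\mathbb E[V_i^+]<\infty$,
- (A3) $\mathbb E[V_i]<0$.

In period 1 the agent discounts $w_i$ by a factor $\beta_i\in[0,1]$. In period 0 she knows $w_i$ and the distribution of $V_i^{(1)}$, and believes that her factor is $\tilde\beta_i\in[\beta_i,1]$. Her *bias* and *perceived bias* are
$$b_i=(1-\beta_i)w_i,\qquad \tilde b_i=(1-\tilde\beta_i)w_i,\qquad 0\le\tilde b_i\le b_i .$$
For $B>0$, let $\Theta_B$ be the set of types with $b_i\le B$. Let $\Theta_{B,\sigma}$ be the subset with $\tilde b_i=\sigma b_i$. Agents are *naive* if $\sigma=0$, *sophisticated* if $\sigma=1$, and *rational* if $b_i=0$.

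We use two families of types from [1].

**Example 1** (Two-point types). $V_i=v>0$ with probability $p\in(0,1)$, and $V_i=-\infty$ otherwise. This is the $(c_i,p_i)$ model of [1], with $v=w_i-c_i$.

**Example 2** (Exponential types). The cost $-V_i^{(1)}$ is exponentially distributed, with mean larger than $w_i>0$.

### 2.1 Two-Period Mechanisms

A two-period mechanism collects reports from an arbitrary message space and assigns resources to at most $m$ agents. It sets a base payment $y$ for every agent and a no-show penalty $z$ for every assigned agent. Both may be any real numbers, and both are settled in period 1.

We describe an assigned agent's terms as a *contract* $(z,f)$, with *fee* $f=y+z$. She pays $f-z$ if she attends and $f$ if she does not. She attends if and only if $V_i+z\ge b_i$, but she expects to attend if and only if $V_i+z\ge\tilde b_i$. Define
$$
\begin{aligned}
sw_i(z)&=\mathbb E\big[V_i\,\mathbf 1\{V_i+z\ge b_i\}\big],\\
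R_i(z)&=\mathbb E\big[(V_i+z)\,\mathbf 1\{V_i+z\ge\tilde b_i\}\big],\\
\tilde p_i(z)&=\mathbb P[V_i+z\ge\tilde b_i].
\end{aligned}
$$
Her subjective expected utility from the contract is $R_i(z)-f$. In the notation of [1], $R_i(z)=\tilde u_i(z)+z$.

Agents choose reports to maximize subjective utility. In a *dominant strategy equilibrium* (DSE), each type's report is optimal against all reports of the others. *Voluntary participation* (VP) means that this report always gives nonnegative subjective utility. *No deficit* (ND) means that true expected revenue is nonnegative at every type profile.

**Definition 1** (Randomized mechanisms). A *universal DSE mechanism* draws a deterministic mechanism independently of the types, and agents play a DSE of the mechanism drawn. A mechanism has a *DSE in expectation* if reports are dominant when utilities are averaged over its coins. Expected payments are assumed finite, and an agent learns her contract before deciding whether to attend.

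The first notion covers random tie-breaking and random arrival orders.

The welfare $sw_{\mathcal M}(\theta)$ of a mechanism at a profile $\theta$ is the expected sum of $sw_i(z_i)$ over assigned agents, in equilibrium. Let $fb_i=\mathbb E[V_i^+]$. Since $sw_i(z)\le fb_i$, welfare is at most
$$FB(\theta)=\max_{|A|\le m}\sum_{i\in A}fb_i .$$
A planner who knows the types attains this, subject to VP and ND, with the contracts $z_i=b_i$ and $f_i=b_i\,\mathbb P[V_i\ge0]$.

**Definition 2** (Loss). The *loss* of $\mathcal M$ on a set of types $\Theta$ is $\sup_{\theta\in\Theta^n}\big(FB(\theta)-sw_{\mathcal M}(\theta)\big)$. For fixed $m$, the *optimal loss per resource* is
$$L(\Theta)=\frac1m\,\sup_n\ \inf_{\mathcal M}\ (\text{loss of }\mathcal M\text{ on }\Theta),$$
where $\mathcal M$ ranges over universal DSE mechanisms for $\Theta$.

**Example 3.** Under 2BPB, a rational two-point agent bids $vp/(1-p)$ [1]. Take one resource and two such agents. The first has $v=2K$ and $p=1/2$. The second has $v=1$ and $p/(1-p)>2K$. The second agent wins, and the loss exceeds $K-1$, for arbitrary $K$.

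The $(m+1)$th price auction sets $z=0$. Two-point agents with bias $B$ and $v<B$ then never attend. With $n\ge m$ such agents, the loss tends to $mB$ as $v\to B$ and $p\to1$. ∎

## 3 The Exponential Menu Mechanism

All of our mechanisms sell the right to choose from a fixed menu.

**Definition 3** (Menu auction). A *menu* is a set of contracts with $f\ge z^+$, or of lotteries over such contracts. Each agent submits a nonnegative bid and names an item of the menu.

- Allocation rule: among agents with positive bids, the $m$ highest win (all of them, if there are fewer). Ties are broken by index.
- Payment rule: a winner receives the item she named, and also pays the $(m+1)$th highest bid, taken to be zero if $n\le m$. Other agents pay nothing.

**Definition 4** (Exponential menu mechanism). This is the menu auction with contracts $(z,\psi(z))$ for $z\le B$, where
$$\psi(z)=B\,e^{z/B-1}.$$

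Note that $\psi(z)\ge z^+$. The contract $z=B$ is a pure penalty of $B$. A smaller penalty requires a positive base payment, and a negative penalty is a charge for use.

Let $U_i$ be the supremum of agent $i$'s subjective utility over the menu, or zero if that supremum is negative. We will show that $U_i$ never exceeds the welfare she actually produces, and is never far below $fb_i$. Throughout, $X$ is an exponential random variable with mean 1, independent of everything else.

**Lemma 1.** *For every type:*

1. *$R_i$ is nonnegative, nondecreasing and upper semicontinuous. Moreover, $R_i(z)\to0$ as $z\to-\infty$, and $R_i(z)-z<0$ for all large $z$.*
2. *$R_i(z+h)\ge R_i(z)+h\,\tilde p_i(z)$ for all $h>0$.*
3. *If $Z=\tilde b_i(1-X)$, then $\mathbb E[R_i(Z)]=fb_i$.*

*Proof.* The map $t\mapsto t\,\mathbf 1\{t\ge\tilde b_i\}$ is nonnegative, nondecreasing, right-continuous and at most $t^+$. By (A2) and dominated convergence, $R_i$ inherits the first three properties, and is therefore upper semicontinuous. Also $R_i(z)\le\mathbb E[(V_i+z)^+]$, which tends to 0 as $z\to-\infty$. The same bound gives $R_i(z)-z\le\mathbb E[\max\{V_i,-z\}]$, which tends to $\mathbb E[V_i]<0$ as $z\to\infty$.

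For part 2, replacing $z$ by $z+h$ raises the integrand by $h$ on the event $V_i+z\ge\tilde b_i$, and does not lower it elsewhere.

Part 3 is immediate if $\tilde b_i=0$. Otherwise condition on $V_i=v$. The event $v+Z\ge\tilde b_i$ is the event $X\le v/\tilde b_i$. So $v<0$ contributes zero, and $v\ge0$ contributes
$$\int_0^{v/\tilde b_i}(v+\tilde b_i-\tilde b_is)\,e^{-s}\,ds=\Big[(\tilde b_is-v)e^{-s}\Big]_0^{v/\tilde b_i}=v. \qquad ∎$$

Call a menu *safe* for an agent if, whenever $U_i>0$, she has an optimal item and each of her optimal items yields true expected welfare at least $U_i$.

**Lemma 2.** *Suppose the menu is safe for all agents. Then it is dominant (in expectation, if there are lotteries) to bid $U_i$ and, if $U_i>0$, to name an optimal item. The auction satisfies VP and ND, and its welfare is at least $FB(\theta)-m\max_i(fb_i-U_i)^+$.*

*Proof.* The item named affects neither the allocation nor the price. Winning is worth at most $U_i$, and exactly $U_i$ with an optimal item when $U_i>0$. The usual argument for the $(m+1)$th price auction gives dominance and VP. All payments are nonnegative, which gives ND.

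By safety, welfare is at least the sum of the winners' bids. This is at least $\sum_{i\in A}U_i$, where $A$ is the set assigned in the first best. ∎

Define
$$\ell(\sigma)=\frac{e^{\sigma-1}}{1+\sigma}.$$
Since $\ell'/\ell=\sigma/(1+\sigma)$, this function increases strictly from $\ell(0)=1/e$ to $\ell(1)=1/2$.

**Theorem 1** (Guarantee of the exponential menu). *On $\Theta_B$, the exponential menu mechanism has a DSE and satisfies VP and ND. If every agent has $\tilde b_i\le\sigma B$, where $\sigma\in[0,1]$, its welfare is at least $FB(\theta)-mB\,\ell(\sigma)$. In particular, its loss is at most $mB\,\ell(\sigma)$ on $\Theta_{B,\sigma}$ and at most $mB/2$ on $\Theta_B$.*

*Proof.* We first prove safety. Suppose $U_i>0$. The function $R_i-\psi$ is upper semicontinuous on $(-\infty,B]$ and tends to 0 at $-\infty$, so it has a maximizer. Let $z$ be any maximizer.

If $z<B$, then optimality and Lemma 1(2) give, for small $h>0$,
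$$\psi(z+h)-\psi(z)\ \ge\ R_i(z+h)-R_i(z)\ \ge\ h\,\tilde p_i(z).$$
Hence $\tilde p_i(z)\le\psi'(z)=\psi(z)/B$. If $z=B$, the same inequality holds because $\psi(B)=B$. In both cases,
$$B\,\tilde p_i(z)\le\psi(z).\tag{1}$$

Now compare the integrands of $R_i(z)$ and $sw_i(z)$.

- If $V_i+z\ge b_i$, their difference is $z\le B$.
- If $\tilde b_i\le V_i+z<b_i$, their difference is $V_i+z<B$.
- Otherwise both are zero.

Therefore, for every $z\le B$,
$$R_i(z)-sw_i(z)\le B\,\tilde p_i(z).\tag{2}$$
At the maximizer, (1) and (2) give $sw_i(z)\ge R_i(z)-\psi(z)=U_i$.

It remains to bound $U_i$ from below. Put $a=\tilde b_i/B\le\sigma$ and $Z=\tilde b_i(1-X)\le B$. The best contract is at least as good as the random contract $(Z,\psi(Z))$. By Lemma 1(3),
$$U_i\ \ge\ fb_i-Be^{a-1}\,\mathbb E[e^{-aX}]\ =\ fb_i-B\,\ell(a)\ \ge\ fb_i-B\,\ell(\sigma).$$
Lemma 2 completes the proof. ∎

The proof explains the shape of the fee. The slope $\psi'$ at the chosen contract bounds how often the agent expects to attend. By (2), $B$ times that slope bounds the excess of $R_i$ over her true welfare. The equation $\psi=B\psi'$ makes the fee cover this excess.

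**Example 4.** Appendix B.2 of [1] has one resource and two agents with two-point types. Agent 1 is naive, with $v=2.5$, $p=0.8$ and bias 6. Agent 2 is rational, with $v=15$ and $p=1/6$. Under 2BPB, agent 1 wins with penalty 3 and never attends.

Under the exponential menu with $B=6$, each agent chooses $z=6(1+\ln p)$. The bids are about $0.93$ and $0.71$. Agent 1 again wins, but with a penalty of about $4.66$, so she attends whenever she can. Welfare is 2, against a first best of $2.5$. She sees no need for commitment, and takes the large penalty only because it lowers her base payment. ∎

When all agents are sophisticated, the menu needs no base payments.

**Theorem 2** (Sophisticated agents). *For sophisticated agents, the menu auction with pure penalties $\{(z,z):z\ge0\}$ has a DSE and satisfies VP and ND. For every $B$, its loss on $\Theta_{B,1}$ is at most $mB/e$.*

*Proof.* An optimal $z$ exists by Lemma 1(1). Since $\tilde b_i=b_i$,
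$$sw_i(z)=R_i(z)-z\,\tilde p_i(z)\ge R_i(z)-z,$$
so the menu is safe. Let $Z=b_i(1-X)$, for which $\mathbb E[Z^+]=b_i/e$. Monotonicity of $R_i$ and Lemma 1(3) give
$$U_i\ \ge\ \mathbb E[R_i(Z^+)-Z^+]\ \ge\ fb_i-b_i/e .$$
Now apply Lemma 2. ∎

### 3.1 Discussion

A sophisticated agent's choice of a pure penalty is a ski-rental problem. Let $T=b_i-V_i$ be the smallest penalty that makes her attend. Her utility is $b_i$ minus a cost, which is $T$ if $T\le z$ and $z+b_i$ otherwise. This is the cost of renting until time $z$ and then buying at price $b_i$, in a season of length $T$.

A planner who wants to avoid negative penalties can restrict the exponential menu to $0\le z\le B$. The safety proof uses only upward deviations, so it still applies. Averaging over $Z^+$ instead of $Z$ adds $Be^{-2}a/(1+a)<0.07B$ to the bound per resource.

Theorem 1 uses the bound $B$, whereas Theorem 2 does not. Some knowledge of this kind is necessary.

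**Proposition 1.** *Let $n\ge m$, and let equilibrium reports depend only on what agents know in period 0. If one mechanism has loss at most $cmB$ on $\Theta_{B,0}$ for every $B>0$, then $c\ge1$.*

*Proof.* Letting $B\to0$ shows that the mechanism attains the first best on rational profiles. Now fix $B$ and a small $\varepsilon>0$. Give each agent $w_i=B$, and let $V_i=B-\varepsilon$ with probability $1-\varepsilon$. Otherwise let $V_i$ be normal, with a mean negative enough for (A3).

If these agents are rational, any nonzero penalty strictly lowers welfare, so the winners' penalties are zero almost surely. Naive agents with $\beta_i=0$ send the same reports and receive the same penalties. They do not attend when $V_i=B-\varepsilon$, so the loss is at least $m(1-\varepsilon)(B-\varepsilon)$. ∎

## 4 Lower Bounds

We now show that Theorems 1 and 2 cannot be improved. The model is invariant under rescaling all values and payments, so the proofs take $B=1$.

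### 4.1 Naive and Partially Naive Agents

We construct a sequence of types in which any contract that works for one type is more attractive to an earlier type. Superscripts index types.

**Definition 5** (Ladder). Types $\theta^1,\dots,\theta^J$ form a *ladder* if, for every $k\ge2$ and every $z\in\mathbb R$ with $sw^k(z)>0$, there is a $j<k$ with $R^j(z)>R^k(z)$.

**Lemma 3.** *Fix a ladder and a deterministic mechanism with a DSE.*

1. *Fix an agent and the types of the others. If she is assigned for some type in the ladder, then for the first such type her welfare is at most $fb^1$.*
2. *Draw types independently, giving $\theta^k$ probability proportional to $\gamma^k$, where $0<\gamma<1$. Then expected welfare is at most*
$$m\Big(fb^1+\frac{\gamma}{1-\gamma}\max_k fb^k\Big).$$

*Proof.* Let $\theta^k$ be the first type that is assigned, and let $(z,f)$ be its contract. Part 1 is clear if $k=1$. Otherwise take any $j<k$. Type $\theta^j$ is unassigned and makes some payment $y$. Neither type gains by sending the other's report, so
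$$R^k(z)-f\ \ge\ -y\ \ge\ R^j(z)-f .$$
Thus $R^j(z)\le R^k(z)$ for all $j<k$, and the ladder property forces $sw^k(z)\le0$.

For part 2, let $P_k$ be the probability of $\theta^k$, and let $c$ be the expression in parentheses. Condition on the types of all agents except $i$. If $i$ is never assigned, she contributes nothing. Otherwise let $\theta^k$ be her first assigned type. By part 1, her conditional expected welfare is at most
$$P_k\,fb^1+\sum_{j>k}P_j\,fb^j\ \le\ c\,P_k .$$
Her conditional probability of being assigned is at least $P_k$. So her expected welfare is at most $c$ times her probability of being assigned. These probabilities sum to at most $m$. ∎

**Theorem 3** (Lower bound under any naivete). *Fix $B>0$, $\sigma\in[0,1)$ and $\varepsilon>0$. There is a finitely supported distribution on $\Theta_{B,\sigma}$, whose types share the same $w,\beta,\tilde\beta$ and have $V^{(1)}\le0$, such that when types are drawn from it independently:*

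1. *For all $n$ and $m$, every universal DSE mechanism has expected welfare at most $\varepsilon m$.*
2. *For each $m$ and all large $n$, the expected first best is at least $m(B\,\ell(\sigma)-\varepsilon)$.*

*Moreover, for $m=1$ and every $n\ge2$, each deterministic mechanism with a DSE has a profile of these types with welfare at most $\varepsilon$ and first best at least $B\,\ell(\sigma)-\varepsilon$.*

*Proof.* Write $\ell=\ell(\sigma)$. Choose $\rho\in(0,1)$ and $M\ge1$ with $\rho\ell(1-e^{-M})>\ell-\varepsilon$. Then choose $d>0$ so small that
$$d\le\min\{1-\sigma,\ \varepsilon/2,\ 1/2\}\qquad\text{and}\qquad \exp\Big(-\frac{d(M+1)}{1-d}\Big)>\rho .\tag{3}$$
Let $K=\lceil M/d\rceil$. We define $K+1$ types, all with $b=1$ and $\tilde b=\sigma$.

- For $1\le k\le K$, type $\theta^k$ has $V=kd$ with probability $p_k=e^{-kd/(1-d)}$.
- Type $\theta^{K+1}$ has $V=\min\{X,M\}$ with probability $\rho\ell$.

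With the remaining probability, $V=-\infty$. Take $w=M+1$, $\beta=1-1/w$, $\tilde\beta=1-\sigma/w$ and $V^{(1)}=V-w\le0$. Assumptions (A1)–(A3) hold. We check that these types form a ladder.

*The two-point types.* Let $2\le k\le K$ and $sw^k(z)>0$. Then $t=kd+z\ge1$, and $R^k(z)=p_kt$. Since $t-d\ge1-d\ge\sigma$, type $\theta^{k-1}$ expects to attend whenever she can. Therefore
$$R^{k-1}(z)=p_{k-1}(t-d)\ \ge\ p_{k-1}(1-d)\,t\ >\ p_k\,t .$$
The last step uses $e^{d/(1-d)}>1+\frac d{1-d}=\frac1{1-d}$.

*The last type.* Let $\Psi(z)=e^{z-1}$ for $z\le1$ and $\Psi(z)=z$ for $z\ge1$. This function is convex. Removing the truncation at $M$ can only increase $R^{K+1}$, so
$$R^{K+1}(z)\ \le\ \rho\ell\;\mathbb E\big[(X+z)\mathbf 1\{X+z\ge\sigma\}\big]=
\begin{cases}\rho\ell(1+\sigma)e^{z-\sigma}=\rho e^{z-1},&z\le\sigma,\\ \rho\ell(1+z),&z\ge\sigma.\end{cases}$$
For $z\ge\sigma$ we have $\ell(1+z)\le e^{\sigma-1}(1+z-\sigma)\le\Psi(z)$, since the middle expression is the tangent to $\Psi$ at $\sigma$. Hence
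$$R^{K+1}(z)\le\rho\,\Psi(z)\quad\text{for all }z.\tag{4}$$

Suppose $sw^{K+1}(z)>0$, so that $z\ge1-M$. If $z\ge1$, then (3) gives $R^1(z)\ge p_1z>\rho\Psi(z)$.

If $z<1$, let $k=\lceil(1-z)/d\rceil\in\{1,\dots,K\}$. Then $kd+z\ge1$ and $kd\le1-z+d\le M+d$. It follows that
$$\frac{kd}{1-d}=kd+\frac{kd\cdot d}{1-d}\ \le\ 1-z+\frac{d(M+1)}{1-d}.$$
By (3), $R^k(z)\ge p_k>\rho e^{z-1}=\rho\Psi(z)$. In both cases (4) shows that an earlier type has a strictly larger value of $R$. So the types form a ladder.

*Conclusion.* We have $fb^1\le d\le\varepsilon/2$ and $fb^{K+1}=\rho\ell(1-e^{-M})>\ell-\varepsilon$. For small enough $\gamma$, Lemma 3(2) gives part 1 for deterministic mechanisms, and averaging gives it for universal ones. As $n$ grows, the probability that at least $m$ agents have type $\theta^{K+1}$ tends to 1. This gives part 2.

For the last statement, give every agent type $\theta^{K+1}$. If nobody is assigned, this profile suffices. Otherwise replace the winner's type by her first assigned type in the ladder. Welfare is then at most $fb^1$ by Lemma 3(1), and another agent still has type $\theta^{K+1}$. ∎

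The construction also shows why the loss grows with $\sigma$. Up to discretization, the same two-point types compete for the resource at every $\sigma<1$. The last type, however, discounts a weak penalty more heavily the better she knows herself. Her first-best value can therefore be larger without her outbidding them. At $\sigma=1$ the argument stops, because it needs $0<d\le1-\sigma$.

### 4.2 Sophisticated Agents

For sophisticated agents, two exponential types suffice. One of them values every contract at least as much as the other, so the argument also covers lotteries and Bayes–Nash equilibria.

**Theorem 4** (Lower bound under sophistication). *Fix $B>0$.*

1. *For every $\varepsilon>0$ there is a distribution on two exponential types in $\Theta_{B,1}$ with the following property. When types are drawn from it independently, every Bayes–Nash equilibrium of every randomized two-period mechanism has expected welfare at most $\varepsilon m$. For each $m$ and all large $n$, the expected first best is at least $m(B/e-\varepsilon)$.*
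2. *For every $n\ge m$, a mechanism that has a DSE in expectation and satisfies VP and ND on $\Theta_{B,1}$ has loss at least $mB/e$ there.*

*Proof.* For $w,\eta\in(0,1]$, let $T(w,\eta)$ be the type with future value $w$, with $\beta=\tilde\beta=0$, and with an exponential cost $C$ of mean $w(1+\eta)$. She attends if and only if $C\le z$, which has probability $q(z)=1-e^{-z^+/(w(1+\eta))}$. For $z\ge0$,
$$R(z)-z=w\,q(z)-\mathbb E[\min\{C,z\}]=-w\eta\,q(z),$$
and $R(z)=0$ for $z<0$. Thus $R(z)=z^+-w\eta\,q(z)$ for all $z$.

Take a high type $\mathsf H=T(1,\eta)$ and a low type $\mathsf L=T(\delta,\eta/6)$, with $0<\delta<1$. Then $fb_{\mathsf L}\le\delta$, while
$$fb_{\mathsf H}=(1+\eta)e^{-1/(1+\eta)}-\eta\ \longrightarrow\ 1/e\quad\text{as }\eta\to0 .$$

The function $q_{\mathsf H}$ is concave on $[0,\infty)$, and $q_{\mathsf H}(1)\ge1-e^{-1/2}>1/3$. Hence $\delta q_{\mathsf L}(z)\le\min\{1,z^+\}\le3q_{\mathsf H}(z)$. The difference $\Delta=R_{\mathsf L}-R_{\mathsf H}=\eta q_{\mathsf H}-\eta\delta q_{\mathsf L}/6$ therefore lies between $\eta q_{\mathsf H}/2$ and $\eta$. Since $sw_{\mathsf H}\le q_{\mathsf H}$,
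$$0\le\Delta(z)\le\eta\qquad\text{and}\qquad sw_{\mathsf H}(z)\le\frac2\eta\,\Delta(z)\qquad\text{for all }z.\tag{5}$$

*Part 1.* Let each agent have type $\mathsf H$ with probability $\delta$. Let $x_i$ indicate that agent $i$ is assigned, and let $a_i=\mathbb E[x_i\mid\theta_i=\mathsf L]$. Feasibility gives $(1-\delta)\sum_ia_i\le m$.

Neither type gains by following the other's strategy. Adding these two inequalities cancels the payments and gives
$$\mathbb E[x_i\Delta(z_i)\mid\theta_i=\mathsf H]\ \le\ \mathbb E[x_i\Delta(z_i)\mid\theta_i=\mathsf L]\ \le\ \eta\,a_i .$$
By (5), high types contribute at most $2\delta\sum_ia_i\le2\delta m/(1-\delta)$ to expected welfare. Low types contribute at most $\delta m$.

Choose $\eta$ with $fb_{\mathsf H}>1/e-\varepsilon$, and $\delta$ with $\delta+2\delta/(1-\delta)\le\varepsilon$. As $n$ grows, at least $m$ agents have the high type with probability tending to 1.

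*Part 2.* Let $W_S$ be the welfare when the agents in $S$ have type $\mathsf H$ and the others have type $\mathsf L$. Agents are sophisticated, so their utilities sum to welfare minus revenue. By VP and ND, each utility at this profile lies in $[0,W_S]$.

Fix $i\in S$. At the profile for $S\setminus\{i\}$, agent $i$ could send the high type's report. She would obtain the high type's utility, which is nonnegative, plus $\mathbb E[x_i\Delta(z_i)]$, both evaluated at the profile for $S$. This expectation is therefore at most $W_{S\setminus\{i\}}$. By (5),
$$W_S\ \le\ m\delta+\frac2\eta\sum_{i\in S}W_{S\setminus\{i\}} .$$
By induction on $|S|$, we get $W_S\le c\,\delta$, where $c$ depends only on $n$, $m$ and $\eta$.

The profile in which every agent has type $\mathsf H$ does not depend on $\delta$, so its welfare is zero. Its first best is $m\,fb_{\mathsf H}$. Let $\eta\to0$. ∎

Theorems 1–4 together give the table in the introduction.

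**Corollary 1.** *For every $m\ge1$ and $B>0$,*
$$L(\Theta_{B,\sigma})=B\,\frac{e^{\sigma-1}}{1+\sigma}\quad(0\le\sigma<1),\qquad L(\Theta_{B,1})=\frac Be,\qquad L(\Theta_B)=\frac B2 .$$
*The values are unchanged if mechanisms must also satisfy VP and ND.*

*Proof.* Theorems 1 and 2 give the upper bounds, with VP and ND. The worst-case loss is at least the expected loss under any distribution, and a DSE is a Bayes–Nash equilibrium. So Theorems 3 and 4(1) give the first two lower bounds. The third follows from $\Theta_{B,\sigma}\subseteq\Theta_B$ by letting $\sigma\uparrow1$. ∎

## 5 Random Penalties

The ladder in Theorem 3 uses a different rival type for each penalty. A mechanism can escape it by drawing the penalty after the bidding.

**Definition 6** (Two-option mechanism). For a parameter $\kappa\ge1/e$, this is the menu auction with two items:

- the pure penalty $(z,f)=(B,B)$;
- the lottery with $z=B(1-X)$ and $f=z^++(\kappa-1/e)B$.

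**Theorem 5** (Guarantees with random penalties). *On $\Theta_B$, the two-option mechanism has a DSE in expectation, and satisfies ND and VP in expectation.*

1. *With $\kappa=1/e$, its loss is at most $mB/e$ on the types in $\Theta_B$ with $b_i-\tilde b_i\le B\ln\frac e{e-1}$.*
2. *With $\kappa=0.41$, its loss on all of $\Theta_B$ is at most $0.41\,mB$.*

The proof is in Appendix A. Here $\ln\frac e{e-1}>0.458$. The set of types in part 1 contains $\Theta_{B,1}$, so the bound is optimal on that set by Theorem 4. It also contains $\Theta_{B,\sigma}$ for every $\sigma\ge\ln(e-1)\approx0.541$. For such $\sigma<1$, and for mixed populations, dominance in expectation therefore allows a strictly smaller loss than Corollary 1.

## 6 Conclusion

We determined the optimal worst-case welfare loss of deterministic dominant-strategy two-period mechanisms, and of their mixtures, at every degree of sophistication. Given a bound on the bias, one exponential fee schedule is optimal at every degree short of perfect sophistication, and for mixed populations. Subsidies do not improve these bounds.

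With dominance in expectation, the optimal loss per resource on $\Theta_B$ lies between $B/e$ and $0.41B$, and its exact value remains open. Our results are also worst-case statements within the two-period model. They do not rank the exponential menu against 2BPB on the distributions simulated in [1], and that comparison would be a useful next step.

## Appendix A: Proof of Theorem 5

The menu is finite, so an optimal item exists. Dominance, VP and ND follow as in Lemma 2. For the welfare bounds, it suffices to show that $U_i\ge fb_i-\kappa B$ and that the menu is safe.

Take $B=1$, drop the index $i$, and put $d=b-\tilde b$. The random penalty $Z=1-X$ has density $e^{z-1}$ on $(-\infty,1]$, and the expected fee of the lottery is $\kappa$.

Condition on $V=v$, and write $x=\tilde b-v$, with $x=+\infty$ when $v=-\infty$. Define
$$
r(v)=\mathbb E\big[(v+Z)\mathbf 1\{Z\ge x\}\big]=\begin{cases}v+(1-\tilde b)e^{x-1},&x\le1,\\0,&x>1,\end{cases}
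$$
$$
\omega(v)=\begin{cases}v\,(1-e^{x+d-1}),&x\le1-d,\\0,&x>1-d,\end{cases}
\qquad
g(v)=\begin{cases}v,&x\le1,\\-1,&x>1.\end{cases}
$$
The lottery has subjective utility $\mathbb E[r(V)]-\kappa$ and true welfare $\mathbb E[\omega(V)]$. The pure penalty has subjective utility $\mathbb E[g(V)]$. All three functions are bounded below and are at most $v^++1$, so these expectations are finite.

**The bid.** The integrand defining $r$ is nonnegative, and $r(v)\ge v$ for $v\ge0$. Thus $r(v)\ge v^+$, and $U\ge fb-\kappa$.

**Safety of the pure penalty.** By (2), $sw(1)\ge R(1)-1$. If this item is optimal and $U>0$, the right side is $U$.

**Safety of the lottery.** Let $\tau=\max\{e^{-d},1-\kappa\}\in(0,1]$. We claim that for all $v$,
$$D(v):=r(v)-\tau\,\omega(v)-(1-\tau)\,g(v)\ \le\ \kappa .\tag{6}$$
Suppose the lottery is optimal and $U>0$. Then $\mathbb E[g(V)]\le U=\mathbb E[r(V)]-\kappa$. Taking expectations in (6) gives
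$$U\le\tau\,\mathbb E[\omega(V)]+(1-\tau)U,$$
so $\mathbb E[\omega(V)]\ge U$, as required. We prove (6) in three cases.

*Case 1: $x>1$.* Here $D=1-\tau\le\kappa$.

*Case 2: $x\le1-d$.* Here $D=e^{x-1}\big(1-\tilde b+\tau e^dv\big)$. If $\tau=e^{-d}$, then
$$D=(1-x)e^{-(1-x)}\le1/e\le\kappa .$$
This always applies in part 1 of the theorem, where $e^{-d}\ge1-1/e$.

Otherwise we are in part 2, with $\tau=0.59>e^{-d}$. Put $s=1-d-x\ge0$, so that $v=s-(1-b)$ and $1-\tilde b=d+(1-b)$. Then
$$
D=e^{-s}\big(de^{-d}+\tau s+(1-b)(e^{-d}-\tau)\big)\ \le\ \tau e^{-s}\Big(s+\frac1{e\tau}\Big)\ \le\ \tau\exp\Big(\frac1{e\tau}-1\Big).
$$
The first inequality uses $de^{-d}\le1/e$ and $b\le1$. The second uses $t\le e^{t-1}$. At $\tau=0.59$ the last expression is less than $0.406<\kappa$.

*Case 3: $1-d\le x\le1$.* Here $D=\tau(\tilde b-x)+(1-\tilde b)e^{x-1}$, which is convex in $x$. At $x=1-d$ it is at most $\kappa$ by Case 2. At $x=1$ it equals $(1-\tau)(1-\tilde b)\le\kappa$.

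This proves (6), and Lemma 2 gives both bounds. ∎
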